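# Half-Square: A Short and Elementary Analysis of Exact Federated Unlearning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact-Fun, due to Xiong, Li, Li and Cai, rounds a federated model to a grid and retrains only when a deletion changes the rounded model. Its efficiency guarantee is a formula for the probability of this event, originally derived through three cases and seven integrals. We obtain the same formula without integration, from the area of half a square. We also reprove the accompanying convergence theorem, with its original constants and for every learning rate, by three substitutions into one inequality. Both theorems rely on probability models that the original paper introduces inside its proofs. We state these models explicitly and show that the theorems fail without them.**

***Index Terms*—machine unlearning, federated learning, quantization, geometric probability**

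## I. Introduction

A provider that is asked to forget a user's data can always train its model again, but this is expensive when the data are spread over many clients. Xiong *et al.* [1] reduce the cost by quantization. Their training algorithm, Q-FL, rounds the global model in each iteration. Their unlearning algorithm, Exact-Fun, checks whether a deletion would have changed a rounded model and retrains only in that event.

Two theorems support this design. Theorem 2 of [1] gives the retraining probability. It is the guarantee for Exact-Fun itself, so we treat it as the main theorem. Theorem 1 of [1] bounds the training loss of Q-FL. Both proofs are calculations of some length, which raises a question: *how much of the calculation is needed?*

Our contributions are the following.

- We prove the retraining formula by comparing the distance that a parameter moves with the distance to the cell wall ahead of it. Both branches of the formula come from **one triangle**, and no conditional probability has to be integrated.
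- We prove the convergence theorem in full. Its bound for large learning rates follows, in a stronger form, without examining the algorithm. Its bound for small learning rates follows from classical arguments, arranged so that a faulty step of [1] does not arise.
- We show that the probability models used in [1] cannot be omitted from the statements.

Section II reviews earlier proofs, and Section III fixes the notation. Section IV contains the proofs, which use no outside result. Section V gives examples and a comparison, and Section VI concludes.

## II. Related Works

The relevant literature has two branches, on the stability of rounding and on perturbed gradient descent.

Ginart *et al.* [2] used rounding to a randomly shifted lattice for data deletion in $k$-means. The standard fact about such lattices is that two real numbers at distance $r$ share a cell of width $\alpha$ with probability $\max\{0,1-r/\alpha\}$; see, *e.g.*, Rahimi and Recht [3]. The shortest route to the retraining formula that we know from this literature is to derive that function and then integrate it over $r$ in two cases. Our proof replaces both steps by one area. Comparing a length with the distance to a line is an old device, familiar from Buffon's needle. Later papers discuss Exact-Fun [4], [5], but we know of none that reproves its theorems.

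For gradient descent, combining a quadratic upper bound with a lower bound on the gradient goes back to Polyak [6]. Short modern versions, including stochastic ones, are given by Karimi *et al.* [7] and Bottou *et al.* [8]. The contraction factor used below appears in Schmidt and Le Roux [9]. We estimate the gradient step and the noise step separately, as Durmus *et al.* [10, Lemmas 3 and 4] do for the Langevin algorithm. Our treatment of small learning rates is assembled from these ideas.

## III. Preliminary

Clients $k=1,\dots,K$ hold disjoint datasets $\mathcal D_k$ with union $\mathcal D$. For a per-instance loss $l$, the local and global losses are

$$L_k(w)=\frac1{|\mathcal D_k|}\sum_{(x,y)\in\mathcal D_k}l(w,(x,y)),\qquad L(w)=\sum_{k=1}^K\frac{|\mathcal D_k|}{|\mathcal D|}L_k(w).$$

The parameter space $\mathcal W\subseteq\mathbf R^d$ is convex, has more than one point, and contains all iterates. Let $w^*$ minimize $L$ on $\mathcal W$, and write $F(w)=L(w)-L(w^*)$. As in [1], the following hold for all $w,w'\in\mathcal W$, all clients and all instances, with $\mu,\tau>0$.

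1) (Bounded Gradient) $\|\nabla L_k(w)\|\le G$.

2) (Lipschitz Gradient) $\|\nabla L_k(w)-\nabla L_k(w')\|\le\mu\|w-w'\|$.

3) (Strong Convexity) Suppressing the instance $(x,y)$,
$$l(w')\ge l(w)+\nabla l(w)^\top(w'-w)+\tfrac\tau2\|w'-w\|^2 .$$

Each property is preserved by weighted averages, so each holds for $L$ and for $F$. Assumptions 1 and 3 together force $\mathcal W$ to be bounded. We use Assumption 1 only for large learning rates.

## IV. Analysis of Exact Federated Unlearning

### A. Problem Formulation

Let $q(\alpha,\cdot)$ round each coordinate to the nearest multiple of $\alpha>0$. The numbers rounded to a given multiple form an interval of length $\alpha$. We call it a *cell* and call its endpoints *walls*.

In Q-FL, every client takes one gradient step with learning rate $\eta>0$, and the server averages and rounds. Starting from a given $\hat w^0$, this yields

$$w^{t+1}=\hat w^t-\eta\nabla L(\hat w^t),\qquad \hat w^{t+1}=w^{t+1}+N^{t+1},\tag{1}$$

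where $N^{t+1}$ is the rounding error. After a deletion, Exact-Fun recomputes the aggregate of iteration $t$ as $w^{u,t}$ and rounds it to $\hat w^{u,t}$. Retraining is triggered at that iteration if $\hat w^{u,t}\ne\hat w^t$.

Rounding is deterministic, so the expectations and probabilities in [1] refer to models. The two definitions below record the models used in the proofs of [1, Lemma 1] and [1, Theorem 2], respectively.

**Definition 1.** (Noise Model) *The error $N^t$ in Eq. (1) is treated as random. Given $w^t$, each of its coordinates is uniform on $[-\frac\alpha2,\frac\alpha2]$.*

In particular, $\mathbb E\{N^t\mid w^t\}=0$ and $\mathbb E\{\|N^t\|^2\}=\alpha^2d/12$.

**Definition 2.** (Deletion Model) *Each coordinate of $w^t$ has a uniform position within its cell. Each coordinate of $\Delta=w^{u,t}-w^t$ is uniform on $[-B,B]$. These $2d$ variables are independent.*

Thus the bound $B$ on the effect of a deletion applies to each coordinate, as it does in the original proof.

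### B. Convergence of Quantized Federated Learning

The whole convergence proof rests on one standard inequality.

**Lemma 1.** *If $w,w+h\in\mathcal W$, then*

$$\frac\tau2\|h\|^2\le F(w+h)-F(w)-\nabla F(w)^\top h\le\frac\mu2\|h\|^2.\tag{2}$$

*Proof.* The left inequality is Assumption 3. The middle expression equals $\int_0^1(\nabla F(w+sh)-\nabla F(w))^\top h\,ds$, and the integrand is at most $\mu s\|h\|^2$ by Assumption 2. □

**Theorem 1** ([1, Theorem 1])**.** *Let $\beta_1=-\eta+\frac{\mu\eta^2}2$, $\beta_2=\frac\mu2$ and $C^0=F(\hat w^0)$. In the noise model, if $0<\eta\le\frac2\mu$, then*

$$\mathbb E\{F(\hat w^t)\}\le(1+2\tau\beta_1)^tC^0-\frac{\beta_2\alpha^2d\,[1-(1+2\tau\beta_1)^t]}{24\tau\beta_1}.\tag{3}$$

*If $\eta>\frac2\mu$, then*

$$\mathbb E\{F(\hat w^t)\}\le\Big(\frac1{2\tau}+\beta_1\Big)G^2+\frac{\beta_2\alpha^2d}{12}.\tag{4}$$

At $\eta=2/\mu$ we have $\beta_1=0$, and the right side of Eq. (3) is read as its limit $C^0+t\beta_2\alpha^2d/12$.

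*Proof.* Put $h=w^*-w$ and $g=\nabla F(w)$ in the left half of Eq. (2). Since $\|g+\tau h\|^2\ge0$,

$$F(w)\le-g^\top h-\frac\tau2\|h\|^2\le\frac{\|g\|^2}{2\tau}.\tag{5}$$

Hence $F\le G^2/(2\tau)$ everywhere on $\mathcal W$. This implies Eq. (4), where $\beta_1>0$.

Now let $\eta\le2/\mu$, so that $\beta_1\le0$. Write $\rho=1+2\tau\beta_1$ and $\nu=\beta_2\alpha^2d/12$. Apply the right half of Eq. (2) to each of the two steps in Eq. (1), first with $h=-\eta\nabla F(\hat w^t)$ and then with $h=N^{t+1}$:

$$F(w^{t+1})\le F(\hat w^t)+\beta_1\|\nabla F(\hat w^t)\|^2\le\rho F(\hat w^t),$$

$$\mathbb E\{F(\hat w^{t+1})\mid w^{t+1}\}\le F(w^{t+1})+\nu .$$

The first line uses Eq. (5), and the second uses the two moments of $N^{t+1}$. Eq. (2) forces $\tau\le\mu$, so $\rho\ge(1-\tau\eta)^2\ge0$. Taking expectations and iterating gives

$$\mathbb E\{F(\hat w^t)\}\le\rho^tC^0+\nu\sum_{s=0}^{t-1}\rho^s,$$

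which is Eq. (3) because $1-\rho=-2\tau\beta_1$. □

The proof shows that Eq. (4) holds for every sequence in $\mathcal W$. It should therefore not be read as saying that Q-FL converges when $\eta>2/\mu$.

### C. Retraining Probability of Exact-Fun

The original proof fixes the position of a parameter and measures how much of the interval of radius $B$ around it lies in its cell. That interval may cover neither wall, one wall or both, which produces the cases. However, a parameter moves in only one direction, so only the wall ahead of it matters.

**Theorem 2** ([1, Theorem 2])**.** *In the deletion model,*

$$\Pr(\hat w^{u,t}\ne\hat w^t)=\begin{cases}1-\left(\dfrac{\alpha}{2B}\right)^d,&B\ge\alpha,\\[2mm]1-\left(1-\dfrac{B}{2\alpha}\right)^d,&0<B<\alpha.\end{cases}\tag{6}$$

*Proof.* Fix a coordinate $i$. Let $R=|\Delta_i|$, and let $V$ be the distance from $w^t_i$ to the wall toward which $\Delta_i$ points. Whatever the value of $\Delta_i$, the distance $V$ is uniform on $[0,\alpha]$. So $(R,V)$ is uniform on the rectangle $[0,B]\times[0,\alpha]$. Up to a null event, the rounded coordinate is unchanged exactly when $R<V$.

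The line $R=V$ cuts from this rectangle half of a square of side $\min\{\alpha,B\}$. If $B\ge\alpha$, that triangle is $\{R<V\}$ and fills a fraction $\frac{\alpha}{2B}$ of the rectangle. If $B<\alpha$, it is $\{R>V\}$ and fills a fraction $\frac{B}{2\alpha}$.

The model is unchanged exactly when all $d$ independent coordinates are unchanged, which gives Eq. (6). □

**Remark.** The proof never uses the law of the signs of $\Delta$. Eq. (6) remains true for biased or mutually dependent signs, provided that the lengths $|\Delta_i|$ are independent and uniform on $[0,B]$ and $\Delta$ is independent of the positions. As in [1], the formula concerns a single iteration $t$.

## V. Examples and Comparison

### A. Role of the Models

**Eq. (3) fails without the noise model.** Take one client, $d=1$, $\mathcal W=[-1,1]$ and $L(w)=\frac12(w-0.4)^2$. Let $\alpha=\eta=\mu=\tau=1$ and $\hat w^0=0$. With deterministic rounding, $w^t=0.4$ and $\hat w^t=0$ for all $t\ge1$. Thus $F(\hat w^t)=0.08$, while the right side of Eq. (3) is $1/24<0.08$.

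**The noise model can be realized exactly.** Use the random shift of [2], known in signal processing as subtractive dither [11]. In each iteration, draw a fresh $\theta$ uniformly from $[0,\alpha)^d$ and set $\hat w^t=\theta+q(\alpha,w^t-\theta)$. Given $w^t$, the point $w^t-\theta$ is uniform modulo $\alpha\mathbf Z^d$. Its rounding error, which equals $\hat w^t-w^t$, therefore satisfies Definition 1.

**Eq. (3) is attained.** For $L(w)=\frac\mu2\|w-w^*\|^2$ and $\tau=\mu$, the gradient step multiplies $F$ by exactly $\rho=(1-\mu\eta)^2$. The noise then adds exactly $\nu$ in expectation.

**Eq. (6) fails without the deletion model.** A deletion with $w^{u,t}=w^t$ satisfies $\|w^t-w^{u,t}\|\le B$ for every $B>0$. It never triggers retraining, although the right side of Eq. (6) is positive. So a distance bound alone does not imply the formula.

### B. Comparison of Proofs

Table I compares the steps needed by each route.

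TABLE I: Steps used in each proof

| Result | Proof in [1] | Route from earlier literature | This paper |
|---|---|---|---|
| Eq. (6) | Three cases, seven integrals | Derive the same-cell function [3], then integrate it in two cases | Area of one triangle |
| Eq. (4) | One-step lemma, noise moments and Eq. (5) | Eq. (5) is classical [6] | Eq. (5) and the gradient bound |
| Eq. (3) | Auxiliary convex function, expansion of the noisy step, recursion | Expansion of the noisy step, recursion [7]–[9] | Two separate steps as in [10], recursion |

Separating the two steps also avoids a gap. Eq. (18) of [1] discards the term $\mu\eta\,\mathbb E\{\|\nabla L(\hat w^t)\|\,\|N^{t+1}\|\}$ because the noise has mean zero, but this product of norms generally has positive expectation. Our proof never squares the sum of the gradient step and the noise, so no such term appears.

For Eq. (3), our proof is much shorter than that of [1], but its gain over the textbook argument is small and we claim no new idea. The substantive simplifications are those of Eq. (6) and Eq. (4).

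## VI. Conclusion & Future Work

We have reproved both theorems of [1], with the same constants and parameter ranges, in the probability models of their original proofs. The retraining probability is read off from half a square inside a rectangle, and the convergence bounds come from three substitutions into Eq. (2).

A random shift makes the position within a cell uniform, but it does not make the effect of a deletion uniform. Determining the law of that effect for realistic requests would turn the comparison of $R$ with $V$ into a prediction for deployed systems.
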